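# Independent Policy Mirror Descent for Markov Potential Games: The Exponent of the Number of Players Doubles with Every Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent policy mirror descent (PMD) is known to reach small Nash regret in an $N$-player Markov potential game after $O(\tilde\kappa_\rho N)$ iterations with Euclidean regularization, and after $O(\tilde\kappa_\rho\sqrt N)$ iterations with KL regularization. The distribution mismatch coefficient $\tilde\kappa_\rho$ can itself grow with $N$, so these bounds leave open how the algorithms scale with the number of players. We determine this scaling, with matching upper and lower bounds. In games that last $H\ge2$ stages, at constant accuracy, the worst-case iteration complexity is $\tilde\Theta(N^{2^H})$ for Euclidean regularization and $\tilde\Theta(N^{2^{H-1}+1/2})$ for KL regularization. The KL result concerns runs in which greedy actions keep constant probability. For general discounted games and large $N$, both complexities are $N^{\Theta(\varepsilon^{-\alpha})}$, where $\alpha=1/\log_2(1/\gamma)$. The lower bounds hold with identical interests, two actions per player and uniform initialization. The upper bounds involve neither the number of states nor a mismatch coefficient.

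## I. Introduction

Markov potential games (MPGs) are a standard model for multi-agent reinforcement learning with aligned incentives. They allow independent learning: each player improves her own policy from her own action values, and nobody enumerates the exponentially many joint actions. For this to be useful in large systems, the number of iterations must grow slowly with the number of players $N$.

Alatur, Barakat and He [1] studied this question for independent PMD. Their iteration bound has a factor $N$ under Euclidean regularization and a factor $\sqrt N$ under KL regularization. Both bounds also have a factor $\tilde\kappa_\rho$, which measures how many different state distributions the players can produce. For a single agent, PMD needs no such factor [2], [3]. With many agents, $\tilde\kappa_\rho$ can be exponential in $N$ after one transition, because the next state may record the joint action. The dependence on $N$ was therefore undetermined even for two-stage games.

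We settle it for both algorithms. Our contributions are the following.

- **A lower bound.** We construct $H$-stage identical-interest games on which PMD, with the step sizes of [1], has constant Nash regret after $\tilde\Omega(N^{2^H})$ Euclidean iterations or $\tilde\Omega(N^{2^{H-1}+1/2})$ KL iterations. The construction works for every constant step size $\eta\le1$. Along the KL run, greedy actions always have probability at least $1/4$.

- **A matching upper bound.** We prove a Nash regret bound for all MPGs that is free of the state space and of mismatch coefficients. It shows that both exponents are exact. Thus KL regularization has a nearly quadratic advantage, but over a baseline of $N^{2^H}$.

- **The discounted case.** At fixed discount factor and accuracy, both algorithms are polynomial in $N$, but the degree grows as a power of $1/\varepsilon$. For $\gamma=1/2$ the complexity is $N^{\Theta(1/\varepsilon)}$.

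## II. Related Work

Finite-time guarantees for independent gradient methods in MPGs go back to [4], [5]. Ding et al. [6] analyzed projected Q-ascent and introduced $\tilde\kappa_\rho$. Zhang et al. [7] analyzed natural policy gradient in terms of the least probability $c$ given to greedy actions. Cen, Chen and Chi [8] obtained sublinear dependence on $N$ in static games with entropy regularization, and no dependence on $N$ when the potential is bounded. The closest work to ours is [1], which builds on [6]–[8]; Table I compares the results. All these guarantees for Markov games contain a mismatch or coverage coefficient. Etesami [9] recently gave mismatch-free bounds for a KL-projected method. They have an additional term governed by the influence of one player on the transitions, and that influence is nearly maximal in our games.

On the lower bound side, Anagnostides et al. [10] showed that multiplicative weights can need exponential time in two-player potential games with many actions, at inverse polynomial accuracy. Their mechanism is that good actions become very unlikely, so that $c$ is tiny. In our games $c\ge1/4$. Our bound also applies to the Euclidean update, which is fast in static games.

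For a single agent, Li et al. [11] proved a lower bound doubly exponential in the horizon for softmax policy gradient, a slowdown that single-agent PMD avoids. We borrow two general devices: delay near a saddle point, as in [12], and long paths in the hypercube, as in [10].

**Table I.** Dependence on $N$ of the iteration complexity, with two actions, $|\phi|\le1$ and the step sizes of [1].

| Setting | Euclidean | KL, with $c\ge1/4$ |
|---|---|---|
| Upper bounds of [1] | $O(\tilde\kappa_\rho N)$ | $O(\tilde\kappa_\rho\sqrt N)$ |
| **Two stages** | $\tilde\Theta(N^4)$ | $\tilde\Theta(N^{5/2})$ |
| **$H\ge2$ stages** | $\tilde\Theta(N^{2^H})$ | $\tilde\Theta(N^{2^{H-1}+1/2})$ |
| **Any number of stages** | $N^{\Theta(\varepsilon^{-\alpha})}$ | $N^{\Theta(\varepsilon^{-\alpha})}$ |

Here $\tilde\Theta$ hides constants depending on $H,\gamma,\varepsilon$ and a power of $\log N$ depending on $H$.

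## III. Preliminaries

**Markov games.** There are $N$ players with finite action sets $\mathcal A_i$, and $A=\max_i|\mathcal A_i|$. The game has a finite state space $\mathcal S$, a transition kernel, rewards $r_i$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Policies are stationary product policies. The game has *$H$ stages* if, from every state and under all actions, it reaches a zero-reward absorbing state within $H$ transitions.

**Value functions.** We write $V_i^\pi$ and $Q_i^\pi$ for the discounted value functions, and $\bar Q_i^\pi(s,a_i)$ for the average of $Q_i^\pi(s,a_i,\cdot)$ under $\pi_{-i}(\cdot|s)$. The averaged advantage is $\bar A_i^\pi(s,a_i)=\bar Q_i^\pi(s,a_i)-V_i^\pi(s)$.

**Markov potential games.** As in [1], the game is an MPG if some reward function $\phi$, with value function $V_\phi$, satisfies
$$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^{\pi}(\rho)=V_\phi^{\pi_i',\pi_{-i}}(\rho)-V_\phi^{\pi}(\rho)\qquad\text{for all }i,\pi,\pi_i'.$$
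Identical-interest games are MPGs. Let $|\phi|\le\phi_{\max}$ and $W=2\phi_{\max}/(1-\gamma)$. All values of $V_\phi$ and $Q_\phi$ lie in one interval of length $W$.

**Occupancy measures.** Let $d_\rho^\pi$ be the normalized discounted state occupancy, and let $\tilde\kappa_\rho=\inf_{\nu\in\Delta(\mathcal S)}\sup_\pi\|d_\rho^\pi/\nu\|_\infty$. Following [1], we assume throughout that $d_\rho^\pi(s)>0$ for all $\pi$ and $s$. We use no quantitative form of this assumption.

**Nash regret.** Numbering the iterates from $0$, define
$$\mathrm{gap}(\pi)=\max_i\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho),\qquad \text{Nash-regret}(T)=\frac1T\sum_{t<T}\mathrm{gap}(\pi^t).$$

## IV. Independent Policy Mirror Descent

All players update simultaneously at all states, using exact averaged action values and a constant step size $\eta$. We consider the two algorithms of [1].

1. **Euclidean regularization (projected Q-ascent):**
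$$\pi_i^{t+1}(\cdot|s)=\mathrm{Proj}_{\Delta(\mathcal A_i)}\big(\pi_i^t(\cdot|s)+\eta\bar Q_i^{\pi^t}(s,\cdot)\big).$$
2. **KL regularization (natural policy gradient):**
$$\pi_i^{t+1}(a_i|s)\propto\pi_i^t(a_i|s)\exp\big(\eta\bar Q_i^{\pi^t}(s,a_i)\big).$$

The following notation lets us treat them together.

| | $B$ | $\bar\eta$ | $c$ |
|---|---|---|---|
| Euclidean | $\sum_i\lvert\mathcal A_i\rvert$ | $1/(2WB)$ | $1$ |
| KL | $1$ | $1/(W\sqrt N)$ | $\inf_{i,s,t}\pi_i^t\big(\arg\max\bar Q_i^{\pi^t}(s,\cdot)\mid s\big)$ |

In each case $\bar\eta$ is the step size prescribed in [1]. For KL regularization, the initial policy has full support and we assume $c>0$. In [1] this is deduced from an isolated fixed point assumption. For our examples we bound $c$ directly.

## V. Nash Regret Analysis

Complete proofs are in Sections VII–IX.

### A. An Upper Bound without Distribution Mismatch

We start with an improvement estimate at each state. Define
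$$\Delta_t(s)=V_\phi^{\pi^{t+1}}(s)-V_\phi^{\pi^t}(s),\qquad \theta_t(s)=\mathrm{TV}\big(\pi^{t+1}(\cdot|s),\pi^t(\cdot|s)\big),\qquad g_{i,t}(s)=\max_{a_i}\bar A_i^{\pi^t}(s,a_i).$$

**Proposition V.1 (Potential improvement).** *If $\eta\le\bar\eta$, then for all $i,s,t$,*
$$\theta_t(s)^2\le\eta B\,\Delta_t(s),\qquad g_{i,t}(s)^2\le\frac{8}{c\eta}\,\Delta_t(s).$$

Each state can improve by at most $W$ in total. However, the states that a deviating player can reach change as the other players learn, so she may keep finding states that have not yet settled. The first inequality bounds this drift by the square root of the improvement at earlier stages. One square root is therefore lost per stage.

**Theorem V.2 (Upper bound).** *In every MPG, for $\eta\le\bar\eta$ and $\tau=W\eta BT$,*
$$\text{Nash-regret}(T)\le W\sum_{h\ge0}\gamma^h\min\left\{1,\ \sqrt{\frac{8(2A)^hNB}{c}}\ \tau^{-2^{-(h+1)}}\right\}.\tag{1}$$
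*In an $H$-stage game the sum stops at $h=H-1$. Let $0<\varepsilon\le W$, and suppose that the game has $H$ stages or that $W\gamma^H/(1-\gamma)\le\varepsilon/2$. Then the Nash regret is at most $\varepsilon$ whenever*
$$T\ge\frac1{W\eta B}\left(\frac{32W^2(2A)^{H-1}NB}{c(1-\gamma)^2\varepsilon^2}\right)^{2^{H-1}}.\tag{2}$$

### B. A Matching Lower Bound

Our main result shows that all these losses can occur in one game. With two actions per player, $B=2N$ in the Euclidean case.

**Theorem V.3 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\gamma\in(0,1)$, $H\ge2$ and $\eta\in(0,1]$. Let $K$ be the least odd integer with $K\ge C_0(2/\gamma)^H\log_2N$, and suppose that $N\ge\max\{2,K^{12}\}$.*

*For each of the two algorithms there is an $H$-stage identical-interest game with $N$ players, two actions each, rewards in $[-1,1]$ and $\rho$ of full support, together with integers*
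$$t_0\le\frac{4K^3N}{\eta},\qquad T\ge\max\left\{2t_0,\ \frac1{\eta B}\Big(\frac{NB}{K^9}\Big)^{2^{H-1}}\right\},$$
*such that the run from the uniform policy satisfies $c\ge1/4$ and*
$$\mathrm{gap}(\pi^t)\ge\gamma^{H-1}/400\qquad\text{for all }t_0\le t<T.$$
*In particular, $\text{Nash-regret}(T)\ge\gamma^{H-1}/800$.*

**Proof sketch.** A *timer* is a three-player state that leaves a saddle point at a prescribed iteration. For about $1/\eta$ iterations it offers a best-response value higher than any value PMD ever attains there.

One stage earlier, each of about $N/2$ players has a *gate* leading to a timer of her own. Entering always looks unprofitable to PMD, so the gates stay closed. A player who enters and then best-responds nevertheless gains a constant. Staggering the timers keeps the Nash gap open for about $N/\eta$ iterations.

The remaining players form a *clock*, whose joint action selects which copy of this system lies behind the gates. If each copy keeps the gap open for $D$ iterations, a bounded reward budget can move the clock through about $\eta BD$ addresses, spending about $D$ iterations at each. So one more stage squares $\eta BD$, and the construction can be nested.

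### C. The Exact Dependence on the Number of Players

Set $\phi_{\max}=1$ and $\eta=\bar\eta$. Consider all $N$-player MPGs with two actions per player whose run from the uniform policy has $c\ge1/4$. Let $T^*(N,\varepsilon)$ be the least $T_0$ such that $\text{Nash-regret}(T)\le\varepsilon$ in all these games for every $T\ge T_0$. Define $T_H^*(N,\varepsilon)$ in the same way for $H$-stage games.

**Corollary V.4.** *Fix $\gamma\in(0,1)$.*

*(a) For fixed $H\ge2$ and $0<\varepsilon<\gamma^{H-1}/800$,*
$$T_H^*=\tilde\Theta\big(N^{2^H}\big)\ \text{(Euclidean)},\qquad T_H^*=\tilde\Theta\big(N^{2^{H-1}+1/2}\big)\ \text{(KL)}.$$

*(b) Let $\alpha=1/\log_2(1/\gamma)$. For all sufficiently small $\varepsilon$ and all $N\ge\varepsilon^{-24(1+\alpha)}$, both algorithms have $T^*=N^{\Theta(\varepsilon^{-\alpha})}$. The constants depend only on $\gamma$.*

*(c) For fixed $H$, the game in Theorem V.3 can be modified so that every iterate with $0\le t<T$ has Nash gap $\Omega(1/\log\log N)$.*

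We add three comments.

- The lower bound is consistent with [1], because $|\mathcal S|$ and $\tilde\kappa_\rho$ grow with $N$ in our games. It shows that $\tilde\kappa_\rho$ cannot be replaced there by any polynomial in $N$, $A$, $1/c$, $1/\varepsilon$ and $1/(1-\gamma)$.
- By (b), reaching an accuracy that is inverse polynomial in $N$ can take $\exp(N^{\Omega(1)})$ iterations, although each player has only two actions.
- By (c), returning the best iterate does not avoid the lower bound.

The slowdown depends on players responding to very small advantages. For a fixed number of stages, it disappears under a lazy rule in the spirit of [10].

**Proposition V.5.** *Suppose that player $i$ skips her update at $s$ whenever $g_{i,t}(s)\le\varepsilon/H$. In an $H$-stage MPG with $\eta\le\bar\eta$, the iterates stop at an $\varepsilon$-Nash equilibrium within $8WH^3/(c\eta\varepsilon^2)$ iterations, where $c$ refers to the modified run.*

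## VI. Conclusion and Future Work

We determined the exponent of $N$ in the worst-case iteration complexity of both standard forms of independent PMD. Each additional stage essentially squares the complexity, for a reason unrelated to vanishing probabilities of greedy actions. Several questions remain.

- For fixed $H$, the sharp dependence on $\varepsilon$ is open.
- Our games depend on $\eta$, and the timers use exponentially small payoff biases. We do not know whether the exponents persist under sampling noise or adaptive step sizes.
- Proposition V.5 uses the stage structure. An analogue for games with cycles would be useful.

## VII. Proof of Theorem V.2 (Upper Bound)

We use the performance difference lemma [3, Lemma 1]. For any reward function, initial distribution $\mu$ and policies $\pi,\pi'$,
$$V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{h\ge0}\gamma^h\,\mathbb E_{\mu,\pi'}\big[Q^\pi(s_h,a_h)-V^\pi(s_h)\big].\tag{3}$$
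Apply (3) to $r_i$ and to $\phi$, for a deviation of player $i$ at a single state. Since occupancies are positive, $\bar A_i^\pi$ equals the averaged advantage computed from $\phi$. Both updates depend only on advantages, so we may take $r_i=\phi$ for all $i$.

### A. Proof of Proposition V.1

The argument adapts the telescoping estimate of [1], [8] to a single state. Fix $t$ and $s$. Let $p_j,p_j'$ be the old and new distributions of player $j$, and let $Q$ be the multilinear extension of $Q_\phi^{\pi^t}(s,\cdot)$. Put
$$u_j=\langle p_j'-p_j,\bar A_j\rangle,\qquad U=\sum_ju_j,\qquad d_j=\mathrm{TV}(p_j,p_j'),\qquad\theta=\theta_t(s).$$

Switch the players from $p$ to $p'$ one at a time. For fixed actions of the players before $j$, the effect of switching $j$ is at most $Wd_j$ in absolute value. Its averages under $p'_{<j}$ and $p_{<j}$ therefore differ by at most $2Wd_j\theta$. Hence
$$Q(p')-Q(p)\ge U-2W\theta\sum_jd_j.$$

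In the Euclidean case, the projection inequality gives $\eta u_j\ge\|p_j'-p_j\|_2^2\ge4d_j^2/|\mathcal A_j|$. Thus $\theta\le\sum_jd_j\le\frac12\sqrt{\eta BU}$.

In the KL case, $\eta u_j=\mathrm{KL}(p_j'\|p_j)+\mathrm{KL}(p_j\|p_j')$. Additivity and Pinsker's inequality give $\theta\le\frac12\sqrt{\eta U}$ and $\sum_jd_j\le\frac12\sqrt{N\eta U}$.

In both cases, $\eta\le\bar\eta$ implies $Q(p')-Q(p)\ge U/2\ge0$. This holds at every state, so (3) gives $\Delta_t(s)\ge U/2$. The first inequality follows.

For the second, it suffices to show $u_i\ge c\eta g^2/4$, where $g=g_{i,t}(s)\le W$. In the Euclidean case, $p_i'$ maximizes $\langle q-p_i,\bar A_i\rangle-\|q-p_i\|_2^2/(2\eta)$ over the simplex. Moving a fraction $\eta g/2\le1$ of the way toward a greedy action gives objective value at least $\eta g^2/4$. In the KL case, $\langle p_i,\bar A_i\rangle=0$ and $\eta W\le1$ give
$$u_i=\frac{\sum_ap_i(a)\bar A_i(a)\big(e^{\eta\bar A_i(a)}-1\big)}{\sum_ap_i(a)e^{\eta\bar A_i(a)}}\ge\frac{c\eta g^2}{e},$$
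because every term in the numerator is nonnegative. ∎

### B. Proof of the Theorem

Bound (1) is immediate from (3) when $\tau<1$, so assume $\tau\ge1$. Fix a player $i$. Let $P_t$ be the transition matrix when $i$ plays uniformly and the others play $\pi_{-i}^t$. Define
$$\mu_{i,t}^h=\rho P_t^h,\qquad G_h=\frac1T\sum_{t<T}\langle\mu_{i,t}^h,\Delta_t\rangle.$$
The identity $P_{t+1}^h-P_t^h=\sum_{k<h}P_t^k(P_{t+1}-P_t)P_{t+1}^{h-1-k}$ gives
$$\mathrm{TV}(\mu_{i,t+1}^h,\mu_{i,t}^h)\le\sum_{k<h}\langle\mu_{i,t}^k,\theta_t\rangle.$$
Sum by parts in $t$, using that the values lie in an interval of length $W$. Proposition V.1 and Jensen's inequality then give
$$G_h\le\frac WT\Big(1+\sum_{t<T}\mathrm{TV}(\mu_{i,t+1}^h,\mu_{i,t}^h)\Big)\le\frac WT+W\sum_{k<h}\sqrt{\eta BG_k}.$$
Thus $x_h=G_h/(W^2\eta B)$ satisfies $x_h\le\tau^{-1}+\sum_{k<h}\sqrt{x_k}$. Since $1+\sum_{k<h}2^{k/2}\le2^h$, induction yields
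$$x_h\le2^h\tau^{-2^{-h}}.\tag{4}$$

Let $e_h(t)$ be the maximum of $\mathbb E[g_{i,t}(s_h)]$ over players $i$ and deviations $(\pi_i',\pi_{-i}^t)$ started from $\rho$. By (3), $\mathrm{gap}(\pi^t)\le\sum_h\gamma^he_h(t)$. The transition matrix of any deviation by $i$ is entrywise at most $AP_t$. Therefore
$$e_h(t)^2\le A^h\sum_i\langle\mu_{i,t}^h,g_{i,t}^2\rangle\le\frac{8A^h}{c\eta}\sum_i\langle\mu_{i,t}^h,\Delta_t\rangle.$$
Averaging over $t$ and applying (4) to each player gives
$$\frac1T\sum_{t<T}e_h(t)^2\le\frac{8W^2(2A)^hNB}{c}\,\tau^{-2^{-h}}.$$
Jensen's inequality and $e_h\le W$ prove (1). In an $H$-stage game, $e_h=0$ for $h\ge H$.

Under (2), each minimum in (1) with $h<H$ is at most $(1-\gamma)\varepsilon/(2W)$. These terms contribute at most $\varepsilon/2$, and so do the remaining ones. ∎

## VIII. Proof of Theorem V.3 (Lower Bound)

### A. Conventions

In this section $O(\cdot)$ hides absolute constants independent of $C_0$, and $C_0$ is taken sufficiently large. The actions are $\pm1$. Players not mentioned at a state have no influence there, and remain uniform.

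A state of *height* $0$ pays a reward and leads to the absorbing state. A state of height $h\ge1$ pays nothing and leads to states of height $h-1$. **We multiply all values at height $h$ by $32\gamma^{-h}$.** With this normalization, an action value at positive height is the expected value of the next state.

A state of height $0$ can be placed at a larger height, with the same value, by putting action-independent transitions in front of it. We write $[x]$ for a state of constant value $x$, where $|x|\le32$. The iterates at a state depend only on the states reachable from it, so the game can be analyzed from the bottom up.

Let $\eta_h=\eta\gamma^h/32$. If $\bar q$ denotes a player's normalized averaged action values at height $h$, call
$$v=\tfrac12\eta_h\big(\bar q(+1)-\bar q(-1)\big)$$
her *push*. The updates take the following form.

- Euclidean: $y\leftarrow\mathrm{clip}_{[0,1]}(y+v)$, where $y=\Pr[+1]$.
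- KL: $y\leftarrow y+v$, where $y=\frac12\ln(\Pr[+1]/\Pr[-1])$.

Set
$$\beta=\frac1K,\quad w=\lceil1/\eta\rceil,\quad n=2\lfloor N/4\rfloor,\quad m=2^H\lceil\log_2N\rceil,\quad t_*=K^3Nw,\quad t_0=2t_*.$$
Then $H\le m\le2K/C_0$, $N/4\le n\le N/2$ and $1\le\eta w\le2$. Also $\eta/K\le\eta_h\le1$ for $h<H$.

Players $1,\dots,n$ are the *gate players*. The $k$-th *slot* is the set of iterations $[kw,(k+1)w)$. Its *owner* is gate player $1+(k\bmod n)$.

### B. Timers

**Lemma VIII.1.** *For every integer $b\ge144/\eta$ there is a three-player state of height $0$, with rewards in $[-1,1]$, such that:*

*(i) its value $f(t)$ under $\pi^t$ lies in $[0,1]$, and $|f(t)-\mathbf 1\{t\ge b\}|\le e^{-\eta|t-b|/16}$;*

*(ii) for $b\le t<b+w$, each of its players has best-response value at least $6/5$;*

*(iii) all action probabilities stay at least $1/4$.*

We call this state a *timer firing at $b$*.

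*Proof.* For $k=1,2,3$, let $E_k$ be the average of the products of $k$ distinct actions among $a_1,a_2,a_3$. For $\xi\in[0,1/9]$, use the normalized reward
$$(1-\xi)(12E_2-16E_3)+4\xi(E_1-E_2),$$
which is at most $28$ in absolute value. By symmetry, the players have a common mean action $z_t$, with $z_0=0$. The value is $F(z_t)$, where
$$F(z)=(1-\xi)(12z^2-16z^3)+4\xi(z-z^2),\qquad F'(z)=4(1-2z)\big(6(1-\xi)z+\xi\big).$$
We have $F(0)=0$ and $F(1/2)=1$. On $[0,1/2]$, $0\le F'(z)\le\min\{4,\,24(1/2-z)\}$.

The Euclidean update adds $\eta F'/48$ to $z$, and the KL update adds $\eta F'/96$ to $\operatorname{artanh}z$. In both cases $z_t$ stays in $[0,1/2)$, which proves (iii). Since $\tanh'\ge3/4$ on the relevant range,
$$\eta F'(z_t)/128\le z_{t+1}-z_t\le\eta F'(z_t)/48.$$
In particular,
$$z_{t+1}-z_t\ge\begin{cases}\eta z_t/12+\eta\xi/64&\text{if }z_t\le1/4,\\ \eta(1/2-z_t)/16&\text{if }z_t\ge1/4.\end{cases}\tag{5}$$

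For $\xi=0$ we have $z_b=0$. For $\xi=1/9$, (5) gives $z_b\ge1/4$. By continuity, we can choose $\xi$ so that $z_b=1/4$. Then (5) gives
$$z_t\le\tfrac14e^{-\eta(b-t)/16}\quad(t\le b),\qquad \tfrac12-z_t\le\tfrac14e^{-\eta(t-b)/16}\quad(t\ge b).$$
Together with $F'\le4$, this proves (i).

Each step is at most $\eta/12$, so $z_t\in[1/4,1/3]$ for $b\le t<b+w$. On that interval, playing $+1$ yields
$$F(z)+\tfrac13(1-z)F'(z)=(1-\xi)(8z-12z^2)+\tfrac43\xi(1-z^2)\ge\tfrac54(1-\xi)+\xi>\tfrac65.\qquad∎$$

We also use pairs of timers to move other players. Consider a window $[b_1,b_2)$ with $b_1\ge t_*$ and length $D$ satisfying $\eta D\ge N/8$. Let $f_1,f_2$ be the values of timers firing at $b_1,b_2$. By (i),
$$Z=\sum_{t\ge0}\big(f_1(t)-f_2(t)\big)=D+O(1/\eta)\ge D/2.$$
The *profile* of the window is $\omega=(f_1-f_2)/Z$, and its *ideal profile* is $\bar\omega=\mathbf 1_{[b_1,b_2)}/D$. Both sum to exactly $1$. Summing the bound in (i) gives, for every integer $r\ge0$,
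$$\sum_t|\omega(t)-\bar\omega(t)|=O\Big(\frac1{\eta D}\Big),\qquad \sum_{t\notin[b_1-r,\,b_2+r)}|\omega(t)|=O\Big(\frac{e^{-\eta r/16}}{\eta D}\Big).\tag{6}$$

For any family of disjoint such windows, of common length $D$ and contained in $[t_0,\infty)$, it follows that
$$\sum_k\sum_{u<t_0}|\omega_k(u)|=O(1/N),\qquad \sum_k\Big|\sum_{u<t}\big(\omega_k(u)-\bar\omega_k(u)\big)\Big|=O(1/N)\quad\text{for all }t.\tag{7}$$
Indeed, at most one window contains $t$, and the first bound in (6) handles it. Every other term is bounded by a tail in (6). For past windows this uses that both profiles sum to $1$. These tails form geometric series, so the bounds do not depend on the number of windows.

### C. The Game

Define
$$\ell_0=n,\qquad L_h=2\lfloor B\ell_{h-1}/K^8\rfloor,\qquad \ell_h=L_h\ell_{h-1}/2.$$
The $\ell_h$ are even and nondecreasing, and $B\ell_{h-1}^2/(2K^8)\le\ell_h\le B\ell_{h-1}^2$. Since $NB/4\le B\ell_0\le N^2$, induction gives, for $1\le h<H$,
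$$\frac{B\ell_h}{2K^8}\ge\Big(\frac{NB}{K^9}\Big)^{2^h},\qquad L_h\le N^{2^h}\le2^m.\tag{8}$$

For each $h<H$, each multiple $b\ge t_0$ of $w$ and each gate player $i$, we construct a state $s_h(b,i)$ of height $h$ with two properties.

- **(I)** Its value under $\pi^t$ lies in $[-h\beta,\,1+h\beta]$ for all $t$.
- **(II)** If $t\in[b,b+\ell_hw)$ lies in a slot owned by $i$, then the best-response value of $i$ against $\pi_{-i}^t$ at this state is at least $6/5-6h\beta$.

**Height 0.** Player $i$ owns exactly one slot in $[b,b+nw)$. Let $s_0(b,i)$ be a timer firing at the start of that slot, played by $i$ and two non-gate players. Lemma VIII.1 gives (I) and (II).

**Height $h\ge1$.** This state will not depend on $i$. Write $L=L_h$ and $D=\ell_{h-1}w/2$. Divide $[b,b+\ell_hw)$ into the *phases*
$$I_k=[b+kD,\ b+(k+1)D),\qquad 0\le k<L.$$

Choose $m$ disjoint groups of $M$ non-gate players, called the *clock players*. Each group produces one bit, and the $m$ bits form the *address*. The parameters are as follows.

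| | $M$ | The bit is $1$ when | $\Lambda$ | $d$ | $d_*$ |
|---|---|---|---|---|---|
| Euclidean | $\lfloor N/K\rfloor$ | some member plays $+1$ | $K$ | $K/(12M)$ | $-1$ |
| KL | $K^5$ | a majority plays $+1$ | $M$ | $1/2$ | $-1/4$ |

In both cases $mM\le N/2$, so there are enough players. By (8), we can take distinct words $\sigma_0,\dots,\sigma_{L-1}\in\{0,1\}^m$ from a Gray code. Thus $\sigma_0=0$, and consecutive words differ in one bit.

Let $X$ be the number of gate players who play $+1$. The transition selects one of the following branches, with probabilities that do not depend on the actions.

1. **Main branch, probability $1-2\beta$.** If $X=0$, go to $[1+h\beta]$. If $X\ge2$, go to $[-h\beta]$. If $j$ is the only gate player playing $+1$ and the address is $\sigma_k$, go to $s_{h-1}(b+kD,j)$. For any other address with $X=1$, go to $[0]$.

2. **Toll branch, probability $\beta$.** Go to $[0]$ with probability $X/n$, and to $[1]$ otherwise.

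3. **Pulse branches**, defined next. Any probability left over leads to $[0]$.

A *pulse* is specified by a group, a window, a displacement $d'\ne0$ and a cap $\Lambda'$. It uses the two timers of its window, played by non-gate players. Its branch has probability
$$p=\frac{2\Lambda'|d'|}{\eta_hZ}.$$
Let $\chi=\min\{Y,\Lambda'\}/\Lambda'$, where $Y$ counts the members of the group playing $+1$. If $d'>0$, the branch goes to the earlier timer with probability $\chi$, and to the later timer otherwise. If $d'<0$, the two timers are exchanged. This branch contributes
$$d'\,\omega(t)\,\Pr[\text{fewer than }\Lambda'\text{ other members play }+1]\tag{9}$$
to the push of each member, and nothing to the push of anyone else.

We include two kinds of pulses.

- Each group has an initial pulse with window $[t_*,t_0)$, displacement $d_*$ and cap $M$. Write $\omega_*$ for its profile.
- For $1\le k<L$, the group whose bit changes from $\sigma_{k-1}$ to $\sigma_k$ has a pulse with window $I_k$ and cap $\Lambda$. Its displacement is $d_k=d$ if the bit becomes $1$, and $d_k=-d$ otherwise.

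We check that these probabilities fit. The initial pulses have total probability at most $4KmM/(\eta t_*)\le2/K^2$. The other pulses have total probability at most
$$L\cdot\frac{4K\Lambda d}{\eta D}\le\frac{16B\Lambda d}{K^7}\le\frac8{K^2}.$$
Here $B\Lambda d=K^5/2$ in the KL case, and $B\Lambda d\le K^3/3$ in the Euclidean case. The total is at most $\beta$, so the transition is well defined.

All successors have values in $[-h\beta,1+h\beta]$, which proves (I). The next two lemmas will give (II).

### D. The Gates Close

**Lemma VIII.2.** *Every gate player has negative push at all times. For $t\ge t_*$, we have $\Pr_t[X\ge1]=0$ in the Euclidean case and $\Pr_t[X\ge1]\le\beta$ in the KL case. In the KL case, moreover,*
$$\eta_h\sum_{t\ge0}\Pr\nolimits_t[X=1]\le2K(2+\ln n).\tag{10}$$

*Proof.* Suppose a gate player switches from $-1$ to $+1$. If at most one other gate player plays $+1$, the main branch loses at least $\beta$, by (I) at height $h-1$. Otherwise the main branch is unaffected. The toll branch loses $1/n$. Hence her push satisfies
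$$v_t\le-\frac{\beta\eta_h}4\Pr\nolimits_t[X\le1]-\frac{\beta\eta_h}{2n}.$$
By time $t_*$, the second term has contributed at most $-K$. In the Euclidean case her probability of $+1$ is then zero forever. In the KL case it is at most $e^{-2K}\le\beta/n$.

For (10), put $R_t=\frac12\beta\eta_h\sum_{u<t}\Pr_u[X\le1]$. Each gate player's odds of playing $+1$ are at most $e^{-R_t}$. Since $\Pr[X=1]$ equals $\Pr[X=0]$ times the sum of these odds,
$$\Pr\nolimits_t[X=1]\le\Pr\nolimits_t[X\le1]\,\min\{1,ne^{-R_t}\}.$$
The increments of $R_t$ are at most $1$, so
$$\tfrac12\beta\eta_h\sum_t\Pr\nolimits_t[X=1]\le\int_0^\infty\min\{1,ne^{1-r}\}\,dr=2+\ln n.\qquad∎$$

### E. The Clock Follows the Code

**Lemma VIII.3.** *At each $t\in I_k$, with probability at least $1-\beta$, the address is $\sigma_{k-1}$ or $\sigma_k$ (only $\sigma_0$ if $k=0$). In the KL case, all action probabilities of clock players are at least $1/4$ at all times.*

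*Proof.* Fix a group. By symmetry, its members share one coordinate $y_t$. Sums over $k$ below range over this group's phase pulses.

It suffices to show that, during a phase in which this group has no pulse, its bit is wrong with probability at most $K^{-2}$. A union bound over the $m\le K$ groups then proves the address claim.

*KL case.* The probability in (9) equals $1$. Consider the ideal path
$$\bar y_t=\sum_{u<t}\Big(d_*\bar\omega_*(u)+\sum_kd_k\bar\omega_k(u)\Big).$$
It stays in $[-1/4,1/4]$. During a phase without a pulse, it equals $1/4$ if the prescribed bit is $1$, and $-1/4$ otherwise. By (6) and (7), the cumulative push from the pulses differs from $\bar y_t$ by $O(1/N)$.

A member affects the main branch only if $X=1$ and her vote is pivotal. These events are independent. The second has probability at most
$$\binom{M-1}{(M-1)/2}2^{-(M-1)}\le M^{-1/2}.$$
Successor values differ by at most $2$. By (10), the total absolute push from the main branch is therefore at most $2K(2+\ln n)K^{-5/2}=O(K^{-1/2})$.

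Thus $|y_t-\bar y_t|\le1/8$ for all $t$. In particular $|y_t|\le3/8$, so both actions have probability at least $1/4$. During a phase without a pulse, Hoeffding's inequality bounds the probability of a wrong majority by $\exp(-M\tanh^2(1/8)/2)\le K^{-2}$.

*Euclidean case.* Here $K^2/(12N)\le d\le K^2/(6N)$. For $t\ge t_*$, Lemma VIII.2 shows that the main branch exerts no push on clock players. Therefore
$$v_t=-\omega_*(t)+(1-\zeta_t)\sum_kd_k\omega_k(t),\qquad \zeta_t=\Pr[\mathrm{Bin}(M-1,y_t)\ge K].$$

On $[t_*,t_0)$, constant pushes of $-1/t_*$ would bring any starting point to $0$. By (6) and (7), the actual pushes differ from these by a total of
$$O\big(1/(\eta t_*)+d/N\big)=O\big(1/(K^3N)\big)$$
in absolute value. Clipping is nonexpansive, so $y_{t_0}=O(1/(K^3N))$.

For $t\ge t_0$, define the unclipped path and the ideal path by
$$\hat y_t=y_{t_0}+\sum_{t_0\le u<t}v_u,\qquad \bar y_t=\sum_{u<t}\sum_kd_k\bar\omega_k(u)\in[0,d].$$
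Let $\delta=1/(2KN)$, so that $2\delta\le d/2$. We prove by induction that
$$|\hat y_t-\bar y_t|\le\delta,\qquad \hat y_t\le y_t\le\hat y_t+\delta.\tag{11}$$
This holds at $t_0$. If it holds before time $t$, then $y_u\le2d$ for $t_0\le u<t$, and hence $\zeta_u\le(2eMd/K)^K\le2^{-K}$. Using (6), (7) and $\sum_u|\omega_k(u)|\le2$, we get
$$|\hat y_t-\bar y_t|\le y_{t_0}+O\Big(\frac1{\eta t_*}\Big)+O\Big(\frac dN\Big)+2Ld\,2^{-K}=O\Big(\frac1{K^3N}\Big)\le\delta.$$
For the last term we used $2L\,2^{-K}\le2^{m+1-K}\le N^{-2}$.

Next, $y_{t-1}+v_{t-1}$ lies in $[\hat y_t,\hat y_t+\delta]$, and $0\le\hat y_t+\delta<1$. Clipping keeps it in that interval. This proves (11).

During a phase without a pulse, a prescribed bit $0$ has $y_t\le2\delta$. It is wrong with probability at most $2\delta M\le K^{-2}$. A prescribed bit $1$ has $y_t\ge d/2$. It is wrong with probability at most $e^{-Md/2}=e^{-K/24}\le K^{-2}$. ∎

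### F. Completing the Proof

**Property (II).** Let $t\in I_k$ lie in a slot owned by $i$. Let $i$ play $+1$ and best-respond afterwards. By Lemmas VIII.2 and VIII.3, the following three events occur together with probability at least $1-4\beta$:

- the main branch is selected;
- no other gate player plays $+1$;
- the address is $\sigma_j$ for some $j\in\{k-1,k\}$ with $j\ge0$.

The next state is then $s_{h-1}(b+jD,i)$. Its interval $[b+jD,\,b+(j+2)D)$ contains $t$, so (II) applies to it. In all other cases, the best-response value of the next state is at least its on-policy value, hence at least $-h\beta$. Player $i$ therefore obtains at least
$$(1-4\beta)\big(\tfrac65-6(h-1)\beta\big)-4h\beta^2\ge\tfrac65-6h\beta.$$
This completes the induction on $h$.

**The Nash gap.** Take the root $s_{H-1}(t_0,1)$ and its finitely many descendants. Add a state $[32]$ of height $0$, so that the largest absolute reward is exactly $1$. Let $\rho$ have full support, with mass $4/5$ at the root, and set $T=t_0+\ell_{H-1}w$.

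By (8), $T\ge(\eta B)^{-1}(NB/K^9)^{2^{H-1}}$. Also $\ell_{H-1}\ge\ell_1\ge N^2/(32K^8)\ge2K^3N$, so $T\ge2t_0$.

For $t_0\le t<T$, properties (I) and (II) show that the owner of the current slot gains at least $1/5-7H\beta\ge1/10$ at the root. A best response can be chosen optimal from all states simultaneously, so it loses nothing at the other states. Undoing the normalization gives
$$\mathrm{gap}(\pi^t)\ge\frac45\cdot\frac{\gamma^{H-1}}{32}\cdot\frac1{10}=\frac{\gamma^{H-1}}{400}.$$

**The constant $c$.** In the KL case, timer players, clock players and players without influence give each action probability at least $1/4$. At a gate, the greedy action is always $-1$, and its probability is at least $1/2$. Hence $c\ge1/4$ along the entire run. ∎

## IX. Remaining Proofs

**Proof of Corollary V.4.** (a) For fixed $H$ and $\gamma$, we have $K=O(\log N)$. Theorems V.2 and V.3 give
$$T_H^*=\tilde\Theta\big((NB)^{2^{H-1}}/(\bar\eta B)\big).$$
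In the Euclidean case, $B=2N$ and $\bar\eta B=\Theta(1)$. In the KL case, $B=1$ and $\bar\eta=\Theta(N^{-1/2})$.

(b) For the lower bound, take the largest $H$ with $\gamma^{H-1}>800\varepsilon$. Then $2^H=\Theta(\varepsilon^{-\alpha})$ and
$$K=O(\varepsilon^{-1-\alpha}\log N)=O(N^{1/24}\log N).$$
For small $\varepsilon$ we thus have $H\ge2$ and $N\ge K^{12}$. Since $\bar\eta B\le1$, Theorem V.3 gives $T^*\ge N^{2^{H-1}/4}$.

For the upper bound, take the least $H$ with $W\gamma^H/(1-\gamma)\le\varepsilon/2$. Again $2^H=\Theta(\varepsilon^{-\alpha})$. The prefactor and the base in (2) are both $N^{O(1)}$.

(c) There is $N_0=N_0(H,\gamma)$ such that, for every $N'\ge N_0$, Theorem V.3 applies with $N'$ players and its interval $[t_0,T)$ contains $[N'^{1.1}/\eta,\,N'^{1.9}/\eta]$. Apply it, with the same $\eta$, to $N_1=N$ and $N_{j+1}=\lceil N_j^{2/3}\rceil$ for as long as $N_j\ge N_0$. This gives $O(\log\log N)$ games. Their intervals overlap and cover $[N_0^2/\eta,\,T)$.

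Add a one-stage game with unnormalized reward $a_1/(4N_0^2)$. Up to time $N_0^2/\eta$, player 1 has mean action at most $1/2$, so her gap is at least $1/(8N_0^2)$.

Take the disjoint union of these games, with a common absorbing state, and mix their initial distributions equally. At every $t<T$, some component has a gap bounded below by a constant. ∎

**Proof of Proposition V.5.** The proof of Proposition V.1 remains valid when some players skip their update, with $u_j=d_j=0$ for those players. So $V_\phi(s)$ never decreases, and every iteration with an update at $s$ raises it by at least $c\eta\varepsilon^2/(8H^2)$. Each state therefore has at most $J=8WH^2/(c\eta\varepsilon^2)$ such iterations.

Let $\mathcal S_k$ be the set of states from which absorption is certain within $k$ transitions under all actions. Once updates have ended on $\mathcal S_{k-1}$, the function $Q_\phi(s,\cdot)$ is fixed for each $s\in\mathcal S_k$. From then on, an iteration without an update at $s$ is never followed by one with an update. Updates on $\mathcal S_k$ thus end within $J$ further iterations.

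After at most $HJ$ iterations, every advantage is at most $\varepsilon/H$. By (3), the Nash gap is then at most $\varepsilon$. ∎
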